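# A Short Proof of Convergence for Freund's "Balanced" Trajectory Algorithm for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Freund's algorithm approaches the optimal value of a linear program from an infeasible point by following a "β-balanced" trajectory. His convergence theorem assumes a feasible program with full-rank data, a strict lower bound on the optimal value, and a starting point near the trajectory. It states that, after an explicit number of iterations, the infeasibility, the objective error and the error in the lower bound obey bounds that shrink by a fixed factor every $O(n)$ iterations. We give a short, self-contained proof, with the same algorithm and constants. One linear identity shows that each step exists, that the new lower bound is valid, and that the product of the homogeneous coordinates grows. The arithmetic-geometric mean inequality in these coordinates then gives the rate directly.

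**Key Words:** Linear program, interior-point algorithm, infeasible start, Newton's method, potential function.

**Running Header:** A Short Proof for the Balanced Trajectory

## 1. Introduction

The subject of this paper is the convergence of an interior-point method that starts from an infeasible point of a linear program and pursues feasibility and optimality together. Early methods of this combined Phase I – Phase II type are due to de Ghellinck and Vial [4], Anstreicher [1], and Todd [8]. Freund [2] tied the two goals together by requiring that the objective exceed its optimal value by at most $\beta$ times the infeasibility. In [3] he defined a trajectory of such points and an algorithm that follows it by full Newton steps.

The main result of [3] is its Theorem 5.1, on the convergence of this algorithm. Its proof, including the proof that the algorithm does not stop on a feasible problem, draws on eleven auxiliary statements. It uses a closed-form solution of a parametric quadratic program, the optimality conditions of a second quadratic program, an infeasibility certificate, a recession argument, and a final argument by contradiction. Other infeasible-start methods have since been analyzed, for example by Ye, Todd and Mizuno [10] and by Roos [6], but their iterates are different. We know of no proof of Freund's theorem other than his own. (All comparisons and numbers refer to the 1992 working paper; we have not examined the text of the journal version.)

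The proof given here needs one theorem about a single step and one scalar inequality. Two observations account for the saving.

1. Pairing the Newton step with both the old and the new multipliers gives two equations, (4.2). They show that the step is short if the lower bound is unchanged, and that a short step cannot carry the lower bound as far as the optimal value. This replaces the two quadratic programs and the infeasibility certificate.
2. Every homogeneous iterate $(z,y)$, once divided by $\max\{1,y\}$, lies in the polytope that defines Freund's constant. Averaging over all $n+1$ homogeneous coordinates then gives one inequality, valid at every iteration, that contains both his rate and his threshold.

The other ingredients are not new. The change of variables, the use of the intermediate value theorem, equation (3.5), the first equation of (4.2), and the passage from the infeasibility bound to the other two bounds all appear in [3]. The polytope is Freund's modification of a construction of Todd [8]. The quadratic convergence computation comes, through [3], from Tseng [9] and Roos and Vial [7]. Measuring progress by a product of homogeneous coordinates goes back to Karmarkar [5] and to [4].

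Section 2 fixes the problem and the assumptions. Section 3 recalls the trajectory and states the identity. Section 4 presents the algorithm and analyzes one step, and Section 5 proves the convergence theorem. Section 6 discusses two questions left open in [3]. The scalar inequality is in the Appendix.

## 2. Notation, Standard Form, and Assumptions

**Notation.** We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices of vectors $x$ and $w$ are $X$ and $W$. Throughout, $x\in R^n$ and $q=n+1$.

**The Problem.** The linear program and its dual are

$$
\text{LP:}\quad z^*=\min\{c^Tx \mid Ax=b,\ \xi^Tx=0,\ x\ge 0\},
$$

$$
\text{LD:}\quad \max\{b^T\pi \mid A^T\pi+\theta\xi+s=c,\ s\ge 0\}.
$$

The iterates will satisfy every constraint of LP except $\xi^Tx=0$. Given a balancing constant $\beta>0$, put

$$f=c-\beta\xi .$$

**Assumptions.** We are given a point $x^0$ and a number $B^0$ such that:

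A1. $Ax^0=b$, $\ x^0>0$, $\ \xi^Tx^0>0$, and $f^Tx^0=B^0<z^*$.

A2. The rows of $A$, together with $\xi^T$ and $c^T$, are linearly independent.

A third assumption, that $x^0$ is near the trajectory, is stated in Section 4. All three are made in [3]. We do not use the further assumptions of [3] that $b\neq0$ and that the optimal set is bounded. If $z^*<\infty$, then $z^*$ is finite by A1, so LP and LD both attain the value $z^*$.

## 3. The β-Trajectory, and an Identity for Approximate Solutions

For $B^0\le B<z^*$, the point $x(B)$ of the β-trajectory is the minimizer of

$$F(x)=q\ln \xi^Tx-\sum_{j=1}^n\ln x_j$$

subject to $Ax=b$, $f^Tx=B$, $x>0$, $\xi^Tx>0$. In homogeneous coordinates,

$$w=(z,y)=\frac{(x,1)}{\xi^Tx}\in R^q,\qquad F(x)=-\sum_{i=1}^q\ln w_i. \tag{3.1}$$

Define

$$M_B=\begin{bmatrix}-A& b\\ f^T&-B\\ \xi^T&0\end{bmatrix}.$$

By A2, this matrix has full row rank for every real $B$. We call $w=(z,y)$ and $\sigma=(s,g)$ in $R^n\times R$ a *pair at level $B$* if, for some multipliers $(\pi,\theta,\delta)$,

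$$M_Bw=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad \sigma=M_B^T\begin{pmatrix}\pi\\ \theta\\ \delta\end{pmatrix}. \tag{3.2}$$

For $0\le\gamma<1$, a vector $w>0$ is a *γ-approximate solution at level $B$* if it belongs to such a pair with

$$\|e-W\sigma\|\le\gamma. \tag{3.3}$$

This is the system (6.1a–g) of [3], and it forces $\sigma>0$. For $\gamma=0$ it is the Lagrange condition for $x(B)$.

**The Identity.** For any pair at level $B$, the second equation of (3.2) gives

$$\sigma^T(z',y')=\delta\,\xi^Tz'+\theta\,(f^Tz'-By')\qquad\text{whenever } Az'=by'. \tag{3.4}$$

In particular, if $x^*$ is optimal for LP, taking $(z',y')=(x^*,1)$ yields

$$\theta\,(z^*-B)=s^Tx^*+g\ \ge\ g>0\qquad\text{whenever }\sigma>0. \tag{3.5}$$

## 4. The Algorithm, and Basic Properties

**Algorithm 1** (Freund [3], with parameter $0<\gamma<1$)

**Step 0 (Initialization).** Set $w^0=(x^0,1)/\xi^Tx^0$ and $k=0$.

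**Step 1 (New Bound and Newton Step).** Let $(\bar w,\bar B)=(w^k,B^k)$. Find $\hat B>\bar B$ and $p\in R^q$ with $\|p\|=\sqrt\gamma$ such that

$$\hat w=\bar W(e+p)\quad\text{and}\quad\hat\sigma=\bar W^{-1}(e-p)\quad\text{form a pair at level }\hat B. \tag{4.1}$$

Let $(\hat\pi,\hat\theta,\hat\delta)$ be the multipliers. If there is no solution, or if $\hat\theta\le0$, stop and declare LP infeasible.

**Step 2 (Update).** Set $(w^{k+1},B^{k+1})=(\hat w,\hat B)$ and $x^{k+1}=\hat z/\hat y$. Increase $k$ by one and return to Step 1.

Step 1 is the system (4.4a–h) of [3], under the substitution $(d,v)=\bar Wp$ and $\Delta=\hat B-\bar B$. The starting assumption is:

A3. $w^0$ is a γ-approximate solution at level $B^0$.

**Theorem 4.1 (One Step).** *Assume A1, A2, $z^*<\infty$ and $\gamma=1/9$. Let $\bar w$ be a γ-approximate solution at a level $\bar B<z^*$. Then the system in Step 1 has a solution, and every solution has the following properties:*

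*(i) $\hat w$ is a γ-approximate solution at level $\hat B$;*

*(ii) $\hat\theta>0$ and $\hat B<z^*$;*

*(iii) $(e-p)^Tp>0$.*

**Proof:** Let $\bar\sigma$ be paired with $\bar w$ as in (3.3), and put $r=e-\bar W\bar\sigma$. Then $\|r\|\le1/9$, and $\bar\theta>0$ by (3.5).

For the moment, drop the conditions $\hat B>\bar B$ and $\|p\|=1/3$. Eliminating $p$ from (4.1) leaves a linear system for the multipliers, with the positive definite matrix $M_{\hat B}\bar W^2M_{\hat B}^T$. Hence (4.1) has a unique solution $p$ for each $\hat B$, and $p$ is continuous in $\hat B$.

Put $\Delta=\hat B-\bar B$. Apply (3.4) to the vector $\hat w-\bar w=\bar Wp$, once with $\hat\sigma$ and once with $\bar\sigma$. Since $\xi^T\hat z=\xi^T\bar z$, $f^T\hat z=\hat B\hat y$ and $f^T\bar z=\bar B\bar y$, we obtain

$$(e-p)^Tp=\hat\theta\,\Delta\,\bar y,\qquad (e-r)^Tp=\bar\theta\,\Delta\,\hat y. \tag{4.2}$$

We show that (i)–(iii) hold whenever $\Delta>0$ and $\|p\|\le1/3$. In this case $\hat w>0$ and $\hat\sigma>0$. Also $1-\hat w_i\hat\sigma_i=p_i^2$, so $\|e-\hat W\hat\sigma\|\le\|p\|^2\le1/9$, which is (i). The second equation of (4.2) gives $e^Tp\ge r^Tp$. By (3.5) and the first equation of (4.2),

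$$
\begin{aligned}
\hat\theta\,\bar y\,(z^*-\bar B)&=\bar y\,\hat\theta\,(z^*-\hat B)+\hat\theta\,\Delta\,\bar y\\
&\ge \bar y\,\hat g+(e-p)^Tp\\
&\ge (1-p_q)+r^Tp-\|p\|^2\ \ge\ \tfrac23-\tfrac1{27}-\tfrac19\ >\ 0 .
\end{aligned}
\tag{4.3}
$$

Thus $\hat\theta>0$. Now (3.5) gives $\hat B<z^*$, and (4.2) gives (iii).

It remains to find $\hat B>\bar B$ with $\|p\|=1/3$. At $\hat B=\bar B$, equations (4.2) give $\|p\|^2=r^Tp$, so $\|p\|\le1/9$. At $\hat B=z^*$ property (ii) fails, so $\|p\|>1/3$. The intermediate value theorem completes the proof. ■

Estimate (4.3) also settles a point left unargued in the working paper [3]. There, the proof of Proposition 4.1 applies Proposition 3.5 at the new bound before its hypothesis $\hat B\le z^*$ is known. The case $\hat\theta<0$, $\hat B>z^*$ therefore has to be excluded, and (4.3) does so.

## 5. Convergence Properties of Algorithm 1

As in [3], define

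$$\mathcal P=\{(x,u)\ge0 \mid Ax=ub,\ \ f^Tx\le uz^*,\ \ 0\le\xi^Tx\le1,\ \ u\le1\},$$

$$\hat\alpha=\max_{(x,u)\in\mathcal P}\ \frac1n\,e^T(X^0)^{-1}x,\qquad \alpha^*=\max\{1,\hat\alpha\}.$$

We abbreviate

$$\varepsilon_k=(\xi^Tx^0)\,\alpha^*\exp\!\big(-k/(36q)\big).$$

**Theorem 5.1 (Convergence; Freund [3]).** *Assume A1–A3 with $\gamma=1/9$, and assume $z^*<\infty$. Let $(\pi^*,\theta^*,s^*)$ be any optimal solution of LD. Then Algorithm 1 never stops, and:*

*(i) $F(x^{k+1})\le F(x^k)-1/36$ for every $k\ge0$.*

*(ii) The constant $\alpha^*$ is finite, and for every $k>36q\,(\ln\xi^Tx^0+\ln\alpha^*)$,*

$$
\begin{aligned}
&\text{(a)}\quad 0<\xi^Tx^k\le\varepsilon_k,\\
&\text{(b)}\quad -|\theta^*|\,\varepsilon_k\le c^Tx^k-z^*\le\beta\,\varepsilon_k,\\
&\text{(c)}\quad 0\le z^*-B^k\le(\beta+|\theta^*|)\,\varepsilon_k .
\end{aligned}
$$

Thus all three bounds are at least halved every $36(n+1)$ iterations.

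**Proof:** By Theorem 4.1 and induction, the algorithm never stops, and each $w^k=(z^k,y^k)$ is a γ-approximate solution at a level $B^k<z^*$. In particular $x^k>0$, $Ax^k=b$, $f^Tx^k=B^k$, and $\xi^Tx^k=1/y^k>0$.

(i) By (3.1), Proposition A.1 and Theorem 4.1(iii),

$$F(x^k)-F(x^{k+1})=\sum_{i=1}^q\ln(1+p_i)\ \ge\ (e-p)^Tp+\tfrac14\|p\|^2\ \ge\ \tfrac1{36}.$$

(ii) Let $\sigma^0>0$ be paired with $w^0$ as in A3, so that $\theta^0>0$ by (3.5). By (3.4), every $(x,u)\in\mathcal P$ satisfies

$$(\sigma^0)^T(x,u)\le|\delta^0|+\theta^0(z^*-B^0).$$

So $\mathcal P$ is compact. It contains the origin, and hence $\alpha^*$ is finite.

Put $m=\max\{1,y^k\}$. By (3.2) and $B^k<z^*$, the point $w^k/m$ lies in $\mathcal P$. Part (i) and the arithmetic-geometric mean inequality now give

$$
\exp\frac{k}{36q}\ \le\ \Big(\prod_{i=1}^q\frac{w^k_i}{w^0_i}\Big)^{1/q}
\le\ \xi^Tx^0\,\frac{e^T(X^0)^{-1}z^k+y^k}{q}
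\ \le\ \xi^Tx^0\,\frac{n\hat\alpha+1}{q}\,m\ \le\ (\xi^Tx^0)\,\alpha^*m .
$$

Since $1/m=\min\{1,\xi^Tx^k\}$, this says that

$$\min\{1,\ \xi^Tx^k\}\le\varepsilon_k\qquad\text{for every }k\ge0. \tag{5.1}$$

The condition on $k$ in (ii) is exactly $\varepsilon_k<1$, so (5.1) proves (a).

Finally, $b^T\pi^*=z^*$ and $f^Tx^k=B^k$ give two expressions for the objective error:

$$\theta^*\xi^Tx^k+(s^*)^Tx^k\ =\ c^Tx^k-z^*\ =\ \beta\,\xi^Tx^k-(z^*-B^k).$$

Both $(s^*)^Tx^k$ and $z^*-B^k$ are nonnegative. Therefore

$$\theta^*\xi^Tx^k\le c^Tx^k-z^*\le\beta\,\xi^Tx^k,\qquad 0\le z^*-B^k\le(\beta-\theta^*)\,\xi^Tx^k,$$

and (b) and (c) follow from (a). ■

## 6. Open Questions

**Monotonicity.** Freund [3] asks whether $\xi^Tx(B)$ decreases as $B$ rises toward $z^*$, and notes that without such a result the analysis has to rely on $F$. It need not decrease on the whole interval $[B^0,z^*)$. Take $\beta=10$, $\xi^Tx=x_3$, and

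$$\min\{x_2\mid x_1-x_2+11x_3=1,\ x_3=0,\ x\ge0\},$$

so that $z^*=0$. For $B\in\{-0.9,-0.8\}$, the admissible points are $x=(1+B-t,\ B+10t,\ t)$ with $-B/10<t<1+B$. On this interval,

$$F=3\ln t-\ln(B+10t)-\ln(1+B-t),$$

which tends to $+\infty$ at both ends. For $B=-0.9$, every admissible $t$ is below $0.1$. For $B=-0.8$ and $0.08<t\le0.1$,

$$\frac{dF}{dt}=\frac3t-\frac1{t-0.08}+\frac1{0.2-t}<37.5-50+10<0 .$$

Hence $\xi^Tx(-0.9)<0.1<\xi^Tx(-0.8)$. All the assumptions of [3] hold with $B^0=-0.9$ and $x^0=x(-0.9)$. The example does not address monotonicity for $B$ sufficiently close to $z^*$.

**Complexity.** Freund also contrasts his $O(n)$ rate with the $O(\sqrt n)$ rate of other path-following methods, such as [10]. The proof above reproduces his rate. It does not decide whether that rate is the best possible for Algorithm 1.

## Appendix

**Proposition A.1.** *If $t\ge-1/3$, then $\ln(1+t)\ge(1-t)\,t+t^2/4$.*

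**Proof:** The left side minus the right side vanishes at $t=0$. Its derivative is $t(1+3t)/(2(1+t))$, which is nonpositive on $[-1/3,0]$ and nonnegative for $t\ge0$. ■
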